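# The Factorwise Oracle Complexity of Training Structural SVMs of Large Output Domain

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual decomposition lets a Structural SVM be trained with Factorwise Maximization Oracles (FMOs) in place of structured inference. We ask how many FMO calls training requires. Let $K$ bound the number of message coordinates of a factor and $r$ the rank of its features. Let $\kappa=CR^2/\epsilon$ be the usual number of passes with a structured oracle. We show that the worst-case answer is $\tilde\Theta(K+\min\{r,\kappa\})$ passes of FMOs. The upper bound holds on every factor graph. It improves on the $\tilde O(K\kappa)$ passes obtained by simulating inference, and the lower bound already holds on chains of three variables. Training can therefore be much cheaper than the inference it replaces. On a chain with $K$ labels and $\kappa\approx K$, answering $\kappa$ inference queries can take $\Omega(K^2)$ calls per factor, while training takes $\tilde O(K)$.

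## 1 Introduction

In sequence labeling, parsing and translation, one output variable may range over a whole vocabulary, and inference dominates the cost of training. Yen et al. [16] proposed training with an oracle that maximizes over a single factor, given the parameters and the incoming messages. This oracle is much weaker than structured inference: on a chain with $K$ labels, the Viterbi recursion uses $K$ such calls per factor. We ask how much of that factor $K$ a learner has to pay.

One line of work uses inference as a subroutine. For $\kappa\ge1$, Block-Coordinate Frank-Wolfe [8] needs $\tilde O(\kappa)$ passes of a structured oracle. That oracle can be simulated with $\tilde O(K)$ FMO calls per factor, by dynamic programming on trees or by the decomposable cutting-plane method of Dong et al. [3, 5] on general graphs. The total is $\tilde O(K\kappa)$ passes. Applying [3] to the entire training problem instead takes $\tilde O(K+d)$ passes, where $d$ is the number of parameters.

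A second line of work interleaves message updates and parameter updates [10, 7, 11, 16]. The soft-constraint method of [11] takes $O(1/\epsilon^2)$ iterations. The GDMM algorithm of [16] is stated to take $\omega\log(1/\epsilon)$ passes, and Gidel et al. [6] repair a gap in that analysis. Here $\omega$ depends on geometric constants of the instance, which are not bounded in terms of $K$.

Related trade-offs have been studied in convex optimization. Fomin and Gasnikov [4] improve on nested methods for saddle problems with one low-dimensional block and one smooth, strongly convex block. Obozov and Gasnikov [13] interpolate between the subgradient and cutting-plane rates for a single function. Neither result covers many coupled nonsmooth factors.

We make two contributions. First, we give an algorithm that needs $\tilde O(K+\min\{r,\kappa\})$ passes on any factor graph. The main novelty is the bound $\tilde O(K+\kappa)$, in which the cost of inference is paid essentially once. The bound $\tilde O(K+r)$ is a rank version of [3] that comes from the same proof. Second, we prove a matching worst-case lower bound, and show that no worst-case implementation of the structured oracle gives the same saving. All results count oracle calls, and we make no claim about practical running time.

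## 2 Problem Formulation

There are $n$ examples, and example $i$ has a set $\mathcal F_i$ of $m$ factors. Factor $f$ has domain $\mathcal Y_f=\prod_{j\in\mathcal N(f)}\mathcal Y_j$ and ground truth $\bar y_f$. Its loss-augmented response is
$$\theta_f(y;w)=\langle w,\psi_f(y)\rangle+\delta_f(y),$$
where $\psi_f(y)\in\mathbb R^d$ is the feature difference from the ground truth and $\delta_f\ge0$. Both vanish at $\bar y_f$.

A variable $j$ that lies in two or more factors sends a message $\lambda_{jf}\in\mathbb R^{\mathcal Y_j}$ to each of them. The messages of example $i$ lie in $\Lambda_i=\{\lambda:\sum_{f}\lambda_{jf}=0\ \ \forall j\}$. Write $\lambda_f=(\lambda_{jf})_j$ and define the score
$$s_f(y;w,\lambda_f)=\theta_f(y;w)+\sum_j\lambda_{jf}(y_j).$$
The training problem of [16] is to minimize
$$F(w)=\frac12\|w\|^2+C\sum_{i=1}^nL_i(w),\qquad L_i(w)=\min_{\lambda\in\Lambda_i}\sum_{f\in\mathcal F_i}\max_{y\in\mathcal Y_f}s_f(y;w,\lambda_f).\tag{1}$$
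The loss $L_i$ is the LP relaxation of the structured hinge loss, and it is exact on forests. On $\Lambda_i$ the ground-truth scores sum to zero, so $L_i\ge0$. Let $w^*$ be the minimizer of $F$ and $F^*$ its value. A random $w$ is *$\epsilon$-suboptimal* if $E[F(w)]-F^*\le Cn\epsilon$.

Given $(f,w,\lambda_f)$, an **FMO** returns a maximizer $y$ of $s_f(\cdot\,;w,\lambda_f)$, together with $\psi_f(y)$ and $\delta_f(y)$. Ties are broken by a fixed order on labels. One **pass** means $nm$ calls. The learner sees $\psi$ and $\delta$ only through the oracle. It knows the graphs, the domains, the ground truth, and bounds $K,r\ge1$ and $Y,R,B>0$ such that, for all $f$ and $i$,
$$\dim\lambda_f\le K,\qquad \dim\operatorname{span}\psi_f(\mathcal Y_f)\le r,\qquad |\mathcal Y_f|\le Y,$$
$$\sum_{f\in\mathcal F_i}R_f\le R\ \text{ with }R_f=\max_y\|\psi_f(y)\|,\qquad \sum_{f\in\mathcal F_i}\max_y\delta_f(y)\le B.$$
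For pairwise factors with $k$ labels per variable, one can take $K=2k$ and $Y=k^2$. We assume $0<\epsilon\le B$, since otherwise $w=0$ suffices, and set $\kappa=CR^2/\epsilon$. The notation $\tilde O$ hides powers of $\log(2nmKY(B/\epsilon+\kappa))$.

## 3 Dual-Decomposed Learning with Inscribed Ellipsoids

A label discovered at one factor can change the messages throughout an example. Calling every FMO again after each discovery would lose a factor of $m$. We therefore give each factor its own ellipsoid, and recheck the factor only when that ellipsoid has moved appreciably. A single potential pays for both the discoveries and the rechecks.

### 3.1 Factorwise Ellipsoid Method

Fix
$$G=B+CnR^2,\qquad \tau=\frac{2mKG^2}{\epsilon},\qquad \ell=2\log\frac{16\,mY\tau(K+\kappa)}{\epsilon},\qquad \beta=\frac1{\sqrt{8\ell}}.$$
The algorithm runs in phases with accuracy $\eta\in[\epsilon,B]$. In each phase it uses
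$$\gamma=\frac{\eta}{4m\,\big(K\ell+\min\{r\ell,\ CR^2/\eta\}\big)}.\tag{2}$$
These choices give $\ell>6$, $\tau\ge CmR^2$, and $1\le\tau/\gamma\le\ell e^{\ell/2}\le e^{\ell}$.

Factor $f$ works in the space of points $z_f=(w,\lambda_f,t_f)$, where $t_f\in\mathbb R$. Each label defines a halfspace
$$H_f(y)=\{z_f: s_f(y;w,\lambda_f)\le t_f\}.$$
The factor stores an active set $\mathcal A_f$ of discovered labels. Write $\mathcal E(z,\Sigma)=\{z+\Sigma^{1/2}u:\|u\|\le1\}$. Given $v\in\mathbb R^d$, define
$$q_f(z_f)=t_f+\frac{\|w-v\|^2}{2Cm}+\frac{\|\lambda_f\|^2}{2\tau},\qquad \Omega_f(\Sigma)=\frac12\operatorname{tr}(Q\Sigma)-\frac\gamma2\log\det\Sigma+c_f.$$
Here $Q$ is the Hessian of $q_f$, and the constant $c_f$ makes $\Omega_f$ vanish at $\operatorname{diag}(\gamma Cm\,I,\ \gamma\tau I,\ \gamma^2)$. The *local program* of example $i$ is
$$\begin{aligned}\min_{w,\ \lambda\in\Lambda_i,\ t,\ \Sigma_f\succ0}\quad&J=\sum_{f\in\mathcal F_i}\big(q_f(z_f)+\Omega_f(\Sigma_f)\big)\\ \text{s.t.}\quad&\mathcal E_f:=\mathcal E(z_f,\Sigma_f)\subseteq H_f(y)\qquad\forall y\in\mathcal A_f,\ f\in\mathcal F_i.\end{aligned}\tag{3}$$
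This program is convex in the centers and the matrices $\Sigma_f^{1/2}$. It needs no oracle calls, and we assume that it is solved exactly. It builds on the inscribed ellipsoid method [15], with a penalty like that of Gaussian margin machines [2]. The outer loop is stochastic dual coordinate ascent [14].

> **Algorithm 1: Factorwise Ellipsoid Method**
>
> Set $w=0$, all $\alpha_i=0$, and all $\mathcal A_f=\{\bar y_f\}$.
>
> For $\eta=B,B/2,B/4,\dots$ while $\eta\ge\epsilon$, repeat $T=\lceil3n(1+2CR^2/\eta)\rceil$ times:
> 1. Draw $i$ uniformly and set $v=w+C\alpha_i$.
> 2. Replace $w$ by the output of Algorithm 2 on $(i,v)$.
> 3. Set $\alpha_i=(v-w)/C$.
>
> Return the average of the vectors $w$ held at the start of the visits of the last phase.

The *merged variant* treats the training set as one example. That is, it replaces $(n,m,R,B,\epsilon)$ by $(1,nm,nR,nB,n\epsilon)$, which changes neither $F$ nor the target accuracy. It takes $T=1$ and returns the final $w$.

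### 3.2 Lazy Certification via Factorwise Maximization Oracles

The *depth* of an ellipsoid in a halfspace $H=\{z:\langle a,z\rangle\le b\}$ is
$$\operatorname{dep}_H\mathcal E(z,\Sigma)=\operatorname{clip}_{[0,1]}\left(\frac{b-\langle a,z\rangle}{\sqrt{a^\top\Sigma a}}\right).$$
It equals 1 exactly when the ellipsoid lies in $H$. The depth of a label $y$ means the depth of $\mathcal E_f$ in $H_f(y)$.

To **test** factor $f$, draw $\lceil10\ell\rceil$ independent points from $N(z_f,\beta^2\Sigma_f)$ and call the FMO at the $(w,\lambda_f)$ part of each. The test *finds* a label if some answer has depth at most $1/2$. If it finds none, then with high probability the smaller ellipsoid $\mathcal E(z_f,\beta^2\Sigma_f)$ satisfies every constraint of $f$, including the undiscovered ones (Lemma 5).

> **Algorithm 2: Visit to example $i$**
>
> Start with no certificates.
> 1. Solve (3).
> 2. If every $z_f$ lies in the latest certificate of $f$, return $w$. Otherwise choose an $f$ that has no certificate or whose center has left it.
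> 3. Test $f$. If a label is found, add it to $\mathcal A_f$ and go to step 1. Otherwise issue the certificate $\mathcal E(z_f,\beta^2\Sigma_f)$ and go to step 2.

### 3.3 Convergence Analysis

**Theorem 1** (Oracle complexity of training). *For arbitrary factor graphs:*

1. *Algorithm 1 returns an $18\epsilon$-suboptimal vector after $O(K\ell^6+\kappa\ell^4)$ passes in expectation.*
2. *The merged variant returns an $8\epsilon$-suboptimal vector after $O((K+r)\ell^6)$ passes in expectation, with $\ell$ computed from the merged parameters.*

*Hence $\tilde O(K+\min\{r,\kappa\})$ passes suffice for $\epsilon$-suboptimality.*

The implied constants are absolute. The proof is in Appendix A. There we also show that the messages sent to the oracle can be confined to active labels, as they are in [16].

## 4 Lower Bounds

A *short chain* has variables $y_1,y_2,y_3$, bigram factors on $(y_1,y_2)$ and $(y_2,y_3)$, and Hamming loss. Only $y_2$ sends messages.

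**Theorem 2** (Lower bound for training). *Let $n,r\ge1$ and $K\ge3$ be integers, and let $\epsilon\le\min\{1,CR^2\}/144$. Suppose a randomized algorithm is $\epsilon$-suboptimal on every set of $n$ short chains with parameters $K,r,R$. Then on some such set it makes at least $(K+\min\{r,\kappa\})/80$ passes in expectation. If $r\le(K-1)^2$, every variable can be taken to have $K$ labels.*

Theorems 1 and 2 determine the worst case over factor graphs up to logarithms. With $r=(K-1)^2$ and $\kappa\ge r$, the number of passes is $\Omega(|\mathcal Y_f|)$. So in any guarantee of the form $\omega\log(1/\epsilon)$ for black-box features, $\omega$ must be nearly linear in the factor domain on some instances.

**Theorem 3** (Lower bound for repeated inference). *Let $1\le N\le K-1$. Consider short chains with $K$ labels per variable and $R=2$. Suppose an algorithm estimates the losses $L(e_1),\dots,L(e_N)$ at the coordinate vectors, each with error below $1/2$ with probability at least $2/3$. Then on some such chain it makes at least $N(K-1)/6$ FMO calls in expectation.*

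The queries in Theorem 3 are known in advance. Thus caching and warm starts cannot remove the product from the worst-case cost of a structured oracle. Both theorems are proved in Appendix B.

One refinement remains open. For even $m$, group $m/2$ short chains into each example. Theorem 2 then gives $\Omega(K+\min\{r,\kappa/m\})$ passes when $\epsilon\le\min\{m/288,\ CR^2/(72m)\}$. In this range, Theorem 1 is tight up to logarithms for the given $m$ if $\kappa\le K$ or $\kappa\ge mr$. We do not determine the best dependence on $m$ in between.

## 5 Appendix A: Convergence of the Factorwise Ellipsoid Method

### 5.1 The Local Model

Let $S_i(u)$ be the minimum of $J-\|u-v\|^2/(2C)$ over the feasible points of (3) with $w=u$. It does not depend on $v$, and it can only increase when labels are added. We compare it with
$$\hat S_i(u)=\min_{\lambda\in\Lambda_i}\ \sum_{f\in\mathcal F_i}\max_{y\in\mathcal A_f}s_f(y;u,\lambda_f)+\frac{\|\lambda\|^2}{2\tau},$$
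which does not depend on $\eta$. The sum of maxima is nonnegative because $\bar y_f\in\mathcal A_f$.

**Lemma 1** (Bounded messages). *If $\|u\|\le CnR$, then $L_i(u)\le G$ and $\hat S_i(u)\le L_i(u)+\epsilon$.*

*Proof.* We have $\sum_f\max_y|\theta_f(y;u)|\le G$, so the choice $\lambda=0$ gives the first claim.

For the second, take optimal messages in (1). In each factor, raise the message coordinates one at a time, each as far as possible without increasing the factor's maximum. Afterwards every label of every shared variable occurs in a maximizer. Changing that variable's label within such a maximizer cannot increase the score. Hence the oscillation (maximum minus minimum) of $\lambda_{jf}$ is at most that of $\theta_f$.

Now $\sum_f\lambda_{jf}\ge0$. For each $j$, replace one message by minus the sum of the others. This only lowers it, so the result is an optimal point of $\Lambda_i$ in which every message has oscillation at most $2G$.

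Subtract the constant $\lambda_{jf}(\bar y_j)$ from each $\lambda_{jf}$. These constants sum to zero at each $j$, so feasibility and optimality are preserved. Now $\|\lambda\|_\infty\le2G$, and $\|\lambda\|^2/(2\tau)\le4mKG^2/(2\tau)=\epsilon$. ∎

**Lemma 2** (Accuracy of the model). *The minima defining (3) and $S_i$ are attained. The function $S_i$ is convex and $R$-Lipschitz, and*
$$0\le\hat S_i\le S_i\le\hat S_i+\eta.$$
*Every minimizer of (3) satisfies $\sum_ft_f\le S_i(w)+\eta$.*

*Proof.* With $A=\Sigma^{1/2}$, each constraint has the form $\langle a,z\rangle+\|Aa\|\le b$, and
$$\Omega_f=\tfrac12\|Q^{1/2}A\|_F^2-\gamma\log\det A+c_f.$$
This gives convexity. Moving $w$ by $h$ and raising each $t_f$ by $R_f\|h\|$ preserves feasibility, which gives the Lipschitz bound.

*Lower bound.* Consider a feasible point. Let $Q^\circ$ and $\Sigma_f^\circ$ be the $(w,\lambda_f)$ blocks of $Q$ and $\Sigma_f$. Let $x_k>0$ be the eigenvalues of $Q^\circ\Sigma_f^\circ/\gamma$, and put $\nu_f^2=\det\Sigma_f/\det\Sigma_f^\circ$. Then
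$$\Omega_f=V_f-\gamma\log(\nu_f/\gamma),\qquad V_f=\frac\gamma2\sum_k(x_k-1-\log x_k)\ge0.$$
The Schur complement $\nu_f^2$ is the minimum of $a^\top\Sigma_fa$ over vectors $a$ with last coordinate $-1$. The normal of each $H_f(y)$ is such a vector. Hence
$$\nu_f\le\sigma_f:=t_f-\max_{y\in\mathcal A_f}s_f(y;w,\lambda_f).$$
Since $\log x\le x/2$, we get $\Omega_f\ge V_f-\sigma_f/2$, and so
$$J-\frac{\|w-v\|^2}{2C}\ \ge\ \sum_f\max_{y\in\mathcal A_f}s_f+\frac{\|\lambda\|^2}{2\tau}+\sum_f\Big(\frac{\sigma_f}2+V_f\Big).\tag{4}$$
Thus $S_i\ge\hat S_i$.

On a sublevel set of $J$, inequality (4) bounds $w,\lambda,\sigma_f$ and $\Sigma_f^\circ$. The constraints then bound $t_f$ and $\Sigma_f$, and the objective bounds $\det\Sigma_f$ away from zero. Sublevel sets are therefore compact, and the minima are attained.

*Upper bound.* Take $\lambda$ attaining $\hat S_i(u)$. For any $W_f\succ0$, the following choice is feasible:
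$$\Sigma_f=\operatorname{diag}(W_f,\gamma^2I,\gamma^2),\qquad \sigma_f=\max_y\|W_f^{1/2}\psi_f(y)\|+\gamma\sqrt{K+1}.$$
It has $\Omega_f=V_f$. The message coordinates contribute at most $K\gamma\ell/2$ to $V_f$, because $\gamma/\tau\in[e^{-\ell},1]$. We use one of two choices of $W_f$.

- Take $W_f=\gamma Cm\,I$. This adds nothing to $V_f$, and $\sum_f\max_y\|W_f^{1/2}\psi_f(y)\|\le R\sqrt{\gamma Cm}$.
- Take eigenvalue $\min\{\gamma Cm,\gamma^2/R^2\}$ on the span of the features of $f$, and $\gamma Cm$ on its orthogonal complement. Since $\tau\ge CmR^2$, this adds at most $r\gamma\ell/2$ to $V_f$. The same sum is now at most $\gamma$.

Using $\sqrt{K+1}+1\le K\ell/2$ and (2), we obtain
$$S_i(u)-\hat S_i(u)\le mK\gamma\ell+\min\{R\sqrt{\gamma Cm},\ mr\gamma\ell/2\}\le\frac\eta4+\frac\eta2.$$

Finally, at a minimizer, (4) gives both $\sum_f\sigma_f/2\le S_i(w)-\hat S_i(w)\le\eta$ and $\sum_f(t_f-\sigma_f/2)\le S_i(w)$. Adding these proves the last claim. ∎

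### 5.2 The Cost of a Visit

Define
$$\operatorname{dist}(\mathcal E,\mathcal E')=\sup_H|\operatorname{dep}_H\mathcal E-\operatorname{dep}_H\mathcal E'|,$$
where $H$ ranges over all halfspaces. This satisfies the triangle inequality and is invariant under invertible affine maps. The next lemma extends the volume argument of [15]. It shows that each factor whose ellipsoid moves makes its own contribution to the objective.

**Lemma 3** (Stability). *Let $(\mathcal E_f)$ minimize (3), and let $(\mathcal E'_f)$ be feasible. Then*
$$J(\mathcal E')-J(\mathcal E)\ge\frac\gamma{81}\sum_f\operatorname{dist}(\mathcal E_f,\mathcal E_f')^2.$$

*Proof.* Fix $f$ and write $J_f=q_f+\Omega_f$. Change coordinates so that $\mathcal E_f=\mathcal E(0,I)$ and $\mathcal E'_f=\mathcal E(z,A^2)$, where $A\succ0$ is symmetric with eigenvalues $a_k$. Up to an additive constant, $J_f$ keeps its form, with $Q\succeq0$ now the transformed Hessian. Consider the two ellipsoids with center $z/2$ and matrices
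$$\Sigma^{(1)}=A+\tfrac18zz^\top,\qquad \Sigma^{(2)}=\tfrac14(I+A)^2.$$

*Both lie in the convex hull of $\mathcal E_f\cup\mathcal E'_f$.* The second consists of the midpoints of $u$ and $z+Au$ for $\|u\|\le1$. For the first, fix a direction $a$ and put $p=\|a\|$, $p'=\|Aa\|$ and $c=\langle a,z\rangle$. The support function of the hull, measured from $z/2$, is
$$\max\{p,\ c+p'\}-\frac c2=\frac{p+p'}2+\frac{|c+p'-p|}2.$$
Its square is at least
$$pp'+\frac{(p'-p)^2+(c+p'-p)^2}4\ \ge\ pp'+\frac{c^2}8\ \ge\ a^\top\Sigma^{(1)}a,$$
which proves the containment.

*One of them improves on the average objective.* Let
$$x=\max\{\|A^{-1/2}z\|,\ \max_k|\log a_k|\}.$$
We have
$$\frac{\det\Sigma^{(1)}}{\det A}=1+\frac{\|A^{-1/2}z\|^2}8,\qquad \frac{\det\Sigma^{(2)}}{\det A}=\prod_k\cosh^2\Big(\frac{\log a_k}2\Big).$$
One of these ratios is at least $1+x^2/8$. Call the corresponding ellipsoid $\tilde{\mathcal E}_f$. Both matrices are at most $\frac12(I+A^2)+\frac18zz^\top$ in the semidefinite order. Also
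$$q_f(z/2)=\tfrac12\big(q_f(0)+q_f(z)\big)-\tfrac18z^\top Qz.$$
The last term absorbs the extra trace cost $z^\top Qz/16$. Therefore
$$J_f(\tilde{\mathcal E}_f)\le\frac{J_f(\mathcal E_f)+J_f(\mathcal E'_f)}2-\frac\gamma2\log\Big(1+\frac{x^2}8\Big).\tag{5}$$

*The quantity $x$ controls the distance.* For a halfspace with unit normal $a$, the two depths are $\operatorname{clip}(b)$ and $\operatorname{clip}\big((b-\langle a,z\rangle)/\|Aa\|\big)$. Dividing $b$ by $\|Aa\|\in[e^{-x},e^x]$ changes its clipped value by at most $1-e^{-x}\le x$. The remaining shift is at most $\|A^{-1}z\|\le xe^{x/2}$. Since $\operatorname{dist}\le1$, it follows that $\operatorname{dist}(\mathcal E_f,\mathcal E'_f)\le3\min\{x,1\}$. Hence
$$\log(1+x^2/8)\ge\frac{\min\{x,1\}^2}9\ge\frac{\operatorname{dist}(\mathcal E_f,\mathcal E'_f)^2}{81}.$$

The centers of $(\tilde{\mathcal E}_f)$ are midpoints, so they share one $w$ and their messages lie in $\Lambda_i$. Together with the containment, this makes $(\tilde{\mathcal E}_f)$ feasible. Sum (5) over $f$ and use $J(\mathcal E)\le J(\tilde{\mathcal E})$. ∎

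The next proof uses the dyadic accounting familiar from lazy updates in interior point methods [9].

**Lemma 4** (Number of tests). *A visit makes at most $m^2Y$ tests. If the optimal value of (3) rises by at most $\Delta$ during the visit, then it makes at most $m+O(\ell^3)\Delta/\gamma$ tests.*

*Proof.* Active labels have depth 1, so every label found is new. Let $\mathcal E^0,\dots,\mathcal E^U$ be the successive solutions of (3). Then $U+1\le mY$. Each factor is tested at most once per solution, which proves the first claim.

For $s<s'$, the solution $\mathcal E^{s'}$ is feasible for the program solved by $\mathcal E^s$. Lemma 3 gives
$$\sum_f\operatorname{dist}(\mathcal E^s_f,\mathcal E^{s'}_f)^2\le\frac{81}\gamma\big(J(\mathcal E^{s'})-J(\mathcal E^s)\big).\tag{6}$$
An added label goes from depth at most $1/2$ to depth 1. Hence the number $U$ of tests that find a label is at most $324\Delta/\gamma$.

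Every other test issues a certificate, and $m$ of these are first certificates. Suppose $f$ receives consecutive certificates at solutions $s<s'$. Then $z_f^{s'}\notin\mathcal E(z_f^s,\beta^2\Sigma_f^s)$. A halfspace that contains this certificate but not $z_f^{s'}$ shows that $\operatorname{dist}(\mathcal E_f^s,\mathcal E_f^{s'})\ge\beta$.

The dyadic intervals $[k2^h,(k+1)2^h]\subseteq[0,U]$, with integers $k,h\ge0$, have at most $\ell$ distinct lengths. The interval $[s,s']$ is a concatenation of at most $2\ell$ of them. By the triangle and Cauchy–Schwarz inequalities, the squared distances of $f$ across these pieces sum to at least $\beta^2/(2\ell)$.

Different consecutive pairs of certificates of $f$ use different pieces. By (6), the squared distances over all factors and all dyadic intervals sum to at most $81\ell\Delta/\gamma$. So there are at most $162\ell^2\Delta/(\beta^2\gamma)=O(\ell^3)\Delta/\gamma$ repeated certificates. ∎

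**Lemma 5** (Soundness). *Conditionally on the past, a visit ends with $L_i(w)\le S_i(w)+\eta$ with probability at least $1-\epsilon/G$.*

*Proof.* Suppose that some label has depth at most $\beta$ when $f$ is tested. A sample violates this label's halfspace with probability at least $\Pr[N(0,1)>1]>0.15$. It violates some label of depth above $1/2$ with probability at most $Ye^{-1/(8\beta^2)}=Ye^{-\ell}<0.05$.

The FMO returns a label of highest score, and this label is violated whenever any label is. So each sample finds a label with probability at least $0.1$. The test misses with probability at most $0.9^{10\ell}\le e^{-\ell}$.

By Lemma 4, the probability of any such miss during the visit is at most $m^2Ye^{-\ell}\le\epsilon/G$. If there is none, every certificate of $f$ lies in $\bigcap_{y\in\mathcal Y_f}H_f(y)$. The final centers then give $L_i(w)\le\sum_ft_f$, and Lemma 2 completes the proof. ∎

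### 5.3 Proof of Theorem 1

For the analysis, we maintain affine functions $h_i(u)=\langle\alpha_i,u\rangle+b_i$, initially zero, with
$$h_i\le S_i,\qquad\|\alpha_i\|\le R,\qquad w=-C\sum_i\alpha_i.$$
A visit returns the minimizer $w'$ of $\|u-v\|^2/(2C)+S_i(u)$, where $S_i$ is the updated model. So the new $\alpha_i=(v-w')/C$ is a subgradient of $S_i$ at $w'$, and we take the corresponding tangent as the new $h_i$.

When a phase of accuracy $\eta$ ends, we lower every $b_i$ by $\eta$. This preserves $h_i\le S_i$, because $S_i^{\rm new}\ge\hat S_i\ge S_i^{\rm old}-\eta$. All iterates have norm at most $CnR$. So does $w^*$, since each $L_i$ is $R$-Lipschitz.

Define
$$\Phi=\min_u\Big\{\frac12\|u\|^2+C\sum_ih_i(u)\Big\},\qquad D=\frac{F^*-\Phi}{Cn}.$$
The minimum is attained at $w$. Evaluating at $w^*$ and using Lemmas 1 and 2 gives, at all times,
$$D\ge-2\eta.\tag{7}$$

**Lemma 6** (Dual progress). *Let $C\Delta$ be the increase of $\Phi$ in a visit, and let $\rho=1+2CR^2/\eta$. Then $\Delta\ge0$, and the optimal value of (3) rises by at most $\Delta$ during the visit. Moreover, with $w$ and $\Phi$ taken before the visit,*
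$$\frac{F(w)-\Phi}{Cn}\le3\eta+\rho\,E[\Delta\mid\text{past}].\tag{8}$$

*Proof.* Let $h_i$ be the old affine function and $S_i$ the final model. The old objective defining $\Phi$ equals $\Phi+\frac12\|u-w\|^2$, and the new one is minimized at $w'$. Hence
$$\Delta=\frac{\|w'-w\|^2}{2C}+\big(S_i(w')-h_i(w')\big),$$
and both terms are nonnegative.

The first optimal value of (3) is at least the minimum of $\|u-v\|^2/(2C)+h_i(u)$, which is attained at $u=w$. The last optimal value exceeds this minimum by exactly $\Delta$.

Let $\chi$ indicate the exceptional event of Lemma 5. Since $L_i(w')\le G$ and $S_i\ge0$, we always have $L_i(w')\le S_i(w')+\eta+G\chi$. Both $L_i$ and $h_i$ are $R$-Lipschitz, and $2Rx\le\eta+R^2x^2/\eta$. Therefore
$$\begin{aligned}L_i(w)-h_i(w)&\le\eta+G\chi+S_i(w')-h_i(w')+2R\|w'-w\|\\&\le2\eta+G\chi+\rho\Delta.\end{aligned}$$
Take expectations over $i$ and the tests. Then (8) follows from $F(w)-\Phi=C\sum_i(L_i(w)-h_i(w))$ and $G\,E[\chi]\le\epsilon\le\eta$. ∎

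*Proof of Theorem 1.* **Accuracy.** We claim that $E[D]\le10\eta$ at the start of every phase. Initially $D\le F(0)/(Cn)\le B=\eta$.

A visit replaces $D$ by $D'=D-\Delta/n$. By (8) and $F(w)\ge F^*$,
$$E[D'-3\eta]\le\Big(1-\frac1{n\rho}\Big)E[D-3\eta].$$
After $T\ge3n\rho$ visits, $E[D]\le3\eta+7e^{-3}\eta\le4\eta$. The phase change adds $\eta$, giving $5\eta=10(\eta/2)$. This proves the claim.

Together with (7), the claim shows that in every phase
$$E\Big[\sum_{\text{visits}}\Delta\Big]\le12n\eta.\tag{9}$$
Average (8) over the last phase, in which $\eta<2\epsilon$. By (7), (9) and convexity, the output $\bar w$ satisfies
$$\frac{E[F(\bar w)]-F^*}{Cn}\le3\eta+\frac{12n\rho\eta}T+2\eta\le9\eta\le18\epsilon.$$

**Oracle calls.** A test costs $O(\ell)$ calls. By Lemmas 4 and 6, together with (9) and (2), the expected number of passes in a phase is
$$O\Big(\frac{\ell}{nm}\Big(mT+\frac{\ell^3n\eta}\gamma\Big)\Big)=O\Big(\frac{\ell T}n+\ell^4\Big(K\ell+\min\Big\{r\ell,\frac{CR^2}\eta\Big\}\Big)\Big).\tag{10}$$
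There are at most $\ell$ phases, and the values $CR^2/\eta$ sum to at most $2\kappa$. This proves part 1.

**Merged variant.** Work with the merged parameters, so that $n=T=1$ and $v=0$. After the visit, $\Phi=\frac12\|w\|^2+CS_1(w)$. Lemmas 1 and 5 give $E[F(w)-\Phi]\le2C\eta$.

Hence $E[D]\le2\eta$ at the end of each phase, so the claim above, (9) and (10) all remain valid. Summing (10) with $T=1$ gives $O((K+r)\ell^6)$ passes. By (7), the final iterate satisfies $E[F(w)]-F^*\le4C\eta\le8C\epsilon$, which is $8Cn\epsilon$ in the original parameters. ∎

### 5.4 Sparse Messages

Call a label of variable $j$ *active* if it occurs in a member of some $\mathcal A_f$. No halfspace in (3) involves a message coordinate of an inactive label. A minimizer therefore sets these coordinates to zero. By Fischer's determinant inequality, we may also take $\Sigma_f$ to be block diagonal between them and the remaining coordinates.

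In tests and certificates, flatten the ellipsoid by replacing its inactive block with zero. Every message sent to an FMO is then supported on active labels. The proof of Lemma 5 is unchanged, with depths measured in the flattened ellipsoid.

Two facts are needed for Lemma 4. First, flattening cannot decrease a depth, so an added label still has depth at most $1/2$ in the full ellipsoid. Second, a center that leaves a flat certificate also leaves the full one, unless $f$ has gained an active coordinate in the meantime. That happens at most $K$ times per factor over the whole run. It adds $O(K\ell)$ passes, so Theorem 1 still holds.

## 6 Appendix B: Proofs of the Lower Bounds

We use hidden signs as in [12], disclosed on demand in the spirit of [1, 13]. The planted instances are modeled on set disjointness. Throughout, the ground-truth label of each variable is $0$, and $\mathcal Y_2=\{0,\dots,K-1\}$. We write $f$ and $g$ for the left and right factors of a short chain. Unspecified features are zero.

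Suppose that the labels of each factor are partitioned into groups. One group has known features. Each other group has two possible feature tables, and a hidden sign selects one of them. The signs are independent and uniform. A sign may control groups in several factors, but at most one group in each.

**Lemma 7** (Disclosure). *In this setting, the $Z$ FMO calls of an algorithm can be answered by disclosing a set $I$ of signs with $E|I|\le2E[Z]$. No answer changes if any groups with undisclosed signs are switched to their other tables.*

*Proof.* For a given call, compare labels by score, breaking ties by the fixed order. The *optimistic candidate* of a group is its best label and score under either table. Scan the groups in decreasing order of these candidates, disclosing their signs. Stop at the first group whose true table attains its optimistic candidate. The known group always does, so the scan stops.

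No unscanned group can beat that candidate under either table. The best scanned label is therefore the answer, whatever the undisclosed tables are. Each new disclosure ends its scan with conditional probability at least $1/2$. Hence $E|I|/2\le E[Z]$. ∎

### 6.1 Proof of Theorem 2

We use two random families, together with the strong convexity bound $F(w)-F^*\ge\frac12\|w-w^*\|^2$. A pass consists of $2n$ calls.

**The term $K$.** Let $a=\min\{R/3,C^{-1/2}\}$, so that $\epsilon\le Ca^2/16$. In example $i$, draw a sign $\xi_y$ for each $y\ne0$ in $\mathcal Y_2$, and set
$$\psi_f(y_1,y)=a\xi_y\,e_i,\qquad\psi_g(y,y_3)=-a(1+\xi_y)\,e_i.$$
Then $R_f+R_g\le R$ and $L_i(w)=2+\max\{0,1-aw_i\}$. Since $Ca^2\le1$, the optimum has $w_i^*=Ca$.

Independently for each example, with probability $1/2$, *plant* a uniformly random label $y^*\neq0$. At $y^*$, factor $f$ uses its table for the sign $+1$ and factor $g$ uses its table for $-1$. In a planted example, $L_i(w)=3+a|w_i|$ and $w_i^*=0$.

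Fix $i$. Couple the runs with and without planting in example $i$, using the same signs, the same other examples and the same random bits. Let $Z_i$ count the calls to example $i$, and let $E_0$ denote expectation without planting there. Thus $E_0[Z_i]\le2E[Z_i]$. By Lemma 7, the two runs coincide with probability at least $1-2E_0[Z_i]/(K-1)$.

When they coincide, their common output satisfies $(w_i-Ca)^2+w_i^2\ge C^2a^2/2$. Summing over $i$ gives
$$\frac{nC^2a^2}{16}\ \ge\ Cn\epsilon\ \ge\ \frac{C^2a^2}8\Big(n-\frac{4E[Z]}{K-1}\Big).$$
Hence $E[Z]\ge n(K-1)/8$, which is at least $K/24$ passes.

**The term $\min\{r,\kappa\}$.** Let $N=\min\{r,\lfloor\kappa/4\rfloor\}$ and $a=\sqrt{4N\epsilon/C}\le R$. Choose $\mathcal Y_1$ with $(|\mathcal Y_1|-1)(K-1)\ge N$. If $r\le(K-1)^2$, then $|\mathcal Y_1|=K$ suffices.

Partition the pairs $(y_1,y_2)$ with both entries nonzero into $N$ nonempty groups. In example $i$, give group $k$ the feature $\psi_f=a\xi_{ik}e_{ik}$, where the $e_{ik}$ are distinct coordinate vectors. Then
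$$L_i(w)=1+\max\{1,\ 2+a\max_k\xi_{ik}w_{ik}\}.$$
Since $Ca^2/N=4\epsilon\le1$, the optimality conditions give $w^*_{ik}=-Ca\,\xi_{ik}/N$.

Given the disclosed signs and the algorithm's random bits, every undisclosed sign is still uniform. It therefore contributes at least $\frac12(Ca/N)^2=2C\epsilon/N$ to the expected suboptimality. By Lemma 7,
$$Cn\epsilon\ \ge\ \frac{2C\epsilon}N\big(nN-2E[Z]\big).$$
Hence $E[Z]\ge nN/4$. Since $\kappa\ge144$, this is at least $\min\{r,\kappa\}/40$ passes.

The larger of the two bounds is at least $(K+\min\{r,\kappa\})/80$. Some instance of the corresponding family attains at least the family's average. ∎

### 6.2 Proof of Theorem 3

For $1\le k\le N$ and $y\ne0$, draw a sign $\xi_{ky}$ and set
$$\psi_f(k,y)=\frac{1+\xi_{ky}}2\,e_k,\qquad\psi_g(y,k)=\frac{1-\xi_{ky}}2\,e_k.$$
Then $L(e_k)=4$ for every $k$. Form a second instance by choosing $(k^*,y^*)$ uniformly and setting both of its features to $e_{k^*}$. In that instance, $L(e_{k^*})=5$.

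Run the algorithm on both instances with the same random bits. With probability at least $1/3$, both estimates of $L(e_{k^*})$ are correct, and then the two runs differ. By Lemma 7, they differ with probability at most $2E[Z]/(N(K-1))$, where $Z$ counts the calls on the first instance. Hence $E[Z]\ge N(K-1)/6$. ∎
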